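\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\X{\mathbf{X}}
\newcommand\bU{\mathbf{U}}
\newcommand\bV{\mathbf{V}}
\newcommand\I{\mathbb{I}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\hP{\widehat P}
\newcommand\milp{\underline\ell^{\mathrm{MILP}}_T}

\title{Sharp Convergence Rates for Automated Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phan and Learned-Miller turn a monotonic statistic $T$ of $n$ observations in
$[0,1]$ into a valid lower confidence bound by solving mixed-integer programs
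built from $N$ random scenarios. They leave open whether the result approaches
the best bound ordered by $T$. We prove that it does, and we find the rate. A
single program with $N$ binary variables gives a valid bound whose distance from
the $T$-optimal bound for the mean is, uniformly over samples, at most of order
\[
\frac1{\sqrt n}\min\Big\{\frac{n^{1/4}(\log N)^{3/2}}{\sqrt N},\
\frac1{\sqrt{\log N}}\Big\}.
\]
No regularity of $T$ beyond monotonicity and measurability is assumed. For the
worst $T$, this rate is attained up to a power of $\log N$ for every $n$, and up
to a constant when $n\ge N^3$. The upper bound extends to other monotone
parameters. On $[0,\infty)$ we prove validity and convergence in relative error.
\end{abstract}

\section{Introduction}
\subsection{Goals}

This paper asks how much is lost when an optimal confidence bound is computed by
simulation. Throughout, $\X=(X_1,\dots,X_n)$ is an i.i.d.\ sample from a
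distribution $F$, $\x$ is a value of $\X$, and $x_{(1)}\le\dots\le x_{(n)}$ are
its order statistics. Except in Section~\ref{sec:unbounded}, $F$ ranges over all
distributions on $[0,1]$. The parameter $\theta(F)$ is real-valued and
nondecreasing under stochastic dominance. The main example is the mean $\mu(F)$.

\begin{definition}[Valid bound]
Fix $\alpha\in(0,1)$. A possibly randomized statistic $\ell$ is a \emph{valid}
lower confidence bound if $\P_F(\ell(\X)\le\theta(F))\ge1-\alpha$ for every $F$.
The probability includes the randomization.
\end{definition}

An \emph{order function} is a Borel map $T:[0,1]^n\to\R$. We always assume that
it is \emph{monotonic}: $T(\x)\le T(\y)$ whenever $x_{(j)}\le y_{(j)}$ for all
$j$. The largest valid bound that is a nondecreasing function of $T$ is the
\textbf{$T$-optimal bound} \cite{Buehler,PLM}
\[
b_T(\x,\alpha):=\inf\{\theta(F):\P_F(T(\X)\ge T(\x))>\alpha\}.
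\]

Phan and Learned-Miller \cite{PLM} relax this problem. They restrict $F$ to a
grid of $m$ points, lower the level to $\epsilon\le\alpha-\delta$, estimate the
probability from $N$ simulated samples (\emph{scenarios}), and keep the smallest
of $M$ independent runs. Their main result \cite[Theorem 3.1]{PLM} is that the
output $\milp$ is valid. It does not bound the loss caused by simulation, so it
leaves three questions.
\begin{enumerate}
\item \textbf{Convergence.} Does the computed bound approach $b_T$? This is
posed in \cite[Section 3.5]{PLM}.
\item \textbf{Number of Scenarios.} How large must $N$ be? Confidence intervals
for the mean typically have width of order $1/\sqrt n$, so the relevant target is
an error of $\varepsilon/\sqrt n$.
\item \textbf{Unbounded Support.} Can $[0,1]$ be replaced by $[0,\infty)$? This
is posed in \cite[Section 1.2]{PLM}.
\end{enumerate}

\subsection{Results}

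We study a bound $\ell_N$ that uses one run, no grid and no reserve $\delta$. It
is valid for every $N$. For the mean it needs $N$ binary variables, against about
$Nnm$ per run in \cite{PLM}. The letters $c,C$ denote positive constants that
depend only on $\alpha$ and may change from line to line. Put
\[
\rho(n,N):=\min\big\{n^{1/4}(\log N)^{3/2}N^{-1/2},\ (\log N)^{-1/2}\big\}.
\]
For the mean, the answers are as follows.
\begin{enumerate}
\item \textbf{Convergence.} With high probability,
$|\ell_N-b_T|\le C\rho(n,N)/\sqrt n$ at all samples simultaneously
(Theorem~\ref{thm:main}). The bound $\milp$ has the same rate, plus terms
controlled by its tuning parameters (Corollary~\ref{cor:plm}).
\item \textbf{Number of Scenarios.} The rate is sharp up to a power of $\log N$,
and up to a constant if $n\ge N^3$ (Theorem~\ref{thm:lower}). Consider the value
of $N$ beyond which every $T$ has error at most $\varepsilon/\sqrt n$ with
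probability $3/4$. For $\varepsilon\le c(\log 2n)^{-3}$ it is
$\sqrt n/\varepsilon^2$ up to logarithmic factors. Its supremum over $n$ is
finite, and equals $\exp(\Theta(1/\varepsilon^2))$ as $\varepsilon\to0$.
\item \textbf{Unbounded Support.} Deleting one constraint from the program gives
a valid bound on $[0,\infty)$ with relative error
$O(n^{1/4}(\log N)^{3/2}/\sqrt N)$ (Theorem~\ref{thm:unbounded}).
\end{enumerate}

\textbf{Drawbacks.}
\begin{itemize}
\item For $n<N^3$ the upper and lower bounds may differ by a factor
$(\log N)^{9/2}$.
\item The hard order functions are built for the purpose. A particular $T$, such
as the sample mean, may converge faster.
\item We count scenarios, not solver time. The constants are not optimized, and
we report no experiments.
\end{itemize}

Section~\ref{sec:def} defines the bound. Section~\ref{sec:upper} gives the rate,
Section~\ref{sec:lower} shows that it is sharp, and Section~\ref{sec:unbounded}
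treats $[0,\infty)$. Proofs are in Appendix~\ref{app:proofs}, and earlier work is
discussed in Appendix~\ref{app:related}.

\section{A Scenario Confidence Bound}\label{sec:def}
\subsection{Definition}

A \emph{quantile function} is a nondecreasing map $Q:[0,1]\to[0,1]$, applied to
vectors coordinatewise. We write $\theta(Q)$ for the parameter of the law of
$Q(U)$, with $U$ uniform. Let $\bU,\bU^1,\dots,\bU^N$ be independent and uniform
on $[0,1]^n$, independent of the data. Set
\[
P(Q,t):=\P(T(Q(\bU))\ge t),\qquad
\hP(Q,t):=\frac1N\sum_{i=1}^N\I[T(Q(\bU^i))\ge t].
\]
Thus $b_T(\x,\alpha)=\inf\{\theta(Q):P(Q,T(\x))>\alpha\}$.

\begin{definition}[Scenario bound]\label{def:ell}
For $0\le k\le N$ let
\[
\ell_{N,k}(\x):=\inf\{\theta(Q):\hP(Q,T(\x))\ge k/N\}.
\]
Unless stated otherwise, $k=\lfloor\alpha(N+1)\rfloor$, and we then write
$\ell_N$.
\end{definition}

Both problems are feasible, as $Q\equiv1$ shows. Validity follows from the rank
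argument for Monte Carlo tests \cite{Dwass,Dufour}.

\begin{lemma}[Validity]\label{lem:valid}
For every $N\ge1$, the bound $\ell_N$ is valid and is a nondecreasing function of
$T(\x)$.
\end{lemma}

\subsection{Mixed-Integer Linear Program}

Sort the entries of all the scenarios as $u_1<\dots<u_{nN}$, and put
$u_{nN+1}=1$. Let $r(i,j)$ be the position of $U^i_{(j)}$ in this list.

\begin{lemma}[Exact program]\label{lem:program}
For the mean, $\ell_N(\x)$ is the infimum of $\sum_{r=1}^{nN}(u_{r+1}-u_r)q_r$
subject to
\begin{align*}
&0\le q_1\le\dots\le q_{nN}\le1,\qquad z\in\{0,1\}^N,\qquad
\textstyle\sum_iz_i\ge k,\\
&T(q_{r(i,1)},\dots,q_{r(i,n)})\ge T(\mathbf0)+z_i\,(T(\x)-T(\mathbf0))
\qquad(1\le i\le N).
\end{align*}
\end{lemma}

If $T$ is linear in the order statistics, as the sample mean and Anderson's bound
are, this is a mixed-integer linear program. The next lemma compares it with
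\cite{PLM}. Its condition holds whenever $N\epsilon$ is an integer or
$N(\alpha-\epsilon)\ge1$.

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that $\lceil N\epsilon\rceil\le k$ and that one of the $M$ runs defining
$\milp$ uses the scenarios $\mathbf1-\bU^i$. Then $\milp(\x)\le\ell_N(\x)$ for
every $\x$.
\end{lemma}

\section{Convergence to the \texorpdfstring{$T$}{T}-Optimal Bound}
\label{sec:upper}

There are two steps. Section~\ref{sec:level} converts an error in the probability
into an error in the bound, and gains a factor $1/\sqrt n$ in doing so.
Section~\ref{sec:sample} bounds the error in the probability.

Extend $Q$ by $Q(u)=1$ for $u>1$. For $h\ge0$ define
\[
Q^h(u):=Q(u+h),\qquad Q^{[h]}:=\min\{1,Q^h+h\},\qquad
\omega(h):=\sup_Q\big(\theta(Q^{[h]})-\theta(Q)\big).
\]
The modulus $\omega$ plays the part of the discretization error $\Delta_m$ of
\cite{PLM}. For the mean, $\mu(Q^h)\le\mu(Q)+h$ and $\omega(h)\le2h$.

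\subsection{Changing the Significance Level}\label{sec:level}

Let $\Phi$ be the standard normal CDF.

\begin{lemma}[Level shift]\label{lem:level}
If $0<P(Q,t)<1$, then
\[
\Phi^{-1}(P(Q^h,t))\ge\Phi^{-1}(P(Q,t))+\sqrt{2n}\,h.
\]
In particular, for the mean and $0<\alpha_0\le\alpha_1<1$,
\[
0\le b_T(\x,\alpha_1)-b_T(\x,\alpha_0)\le
\frac{\Phi^{-1}(\alpha_1)-\Phi^{-1}(\alpha_0)}{\sqrt{2n}}.
\]
\end{lemma}

We mostly use the lemma in this form: between levels in
$[\alpha/2,(1+\alpha)/2]$, a shift by $C\eta/\sqrt n$ raises the level by more
than $\eta>0$.

\subsection{Sample Approximation}\label{sec:sample}

The two terms of $\rho$ come from two separate estimates. Let $\beta\in(0,1)$.
The first estimate depends only logarithmically on the size of the grid.

\begin{lemma}[Deviation on a grid]\label{lem:grid}
Let $\mathcal V$ be a totally ordered set of $m+1$ elements, and let $T$ be
monotonic on $\mathcal V^n$. With probability at least $1-\beta$, for all
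nondecreasing $Q:[0,1]\to\mathcal V$ and all $t$,
\[
|\hP(Q,t)-P(Q,t)|\le
C\,\frac{n^{1/4}\log^{3/2}(e+m/\sqrt n)+\sqrt{\log(2/\beta)}}{\sqrt N}.
\]
\end{lemma}

The second allows a small shift of $Q$. In return, the error in probability does
not depend on $n$.

\begin{lemma}[Deviation after a shift]\label{lem:cells}
There is an absolute constant $C_1>1$ with the following property. For an integer
$1\le d\le n+1$ put
\[
h=\frac C{\sqrt{nd}},\qquad
\eta=\frac Cd+\sqrt{\frac{C_1^d+\log(2/\beta)}N}.
\]
With probability at least $1-\beta$, for all $Q$ and $t$,
\[
\hP(Q,t)\le P(Q^h,t)+\eta\quad\text{and}\quad P(Q,t)\le\hP(Q^h,t)+\eta.
\]
\end{lemma}

\subsection{Analysis}

\begin{theorem}[Rate of convergence]\label{thm:main}
Let $T$ be monotonic, let $\theta$ be nondecreasing under stochastic dominance,
and let $n\ge1$. The bound $\ell_N$ is valid. If $N\ge C\log(2/\beta)$, then with
probability at least $1-\beta$ over the scenarios,
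\[
\sup_{\x\in[0,1]^n}|\ell_N(\x)-b_T(\x,\alpha)|\le
\omega\bigg(\frac C{\sqrt n}\Big(\rho(n,N)+\sqrt{\frac{\log(2/\beta)}N}\Big)\bigg).
\]
\end{theorem}

If $T$ is itself a valid bound, then $T\le b_T$. Tuning $T$ by $\ell_N$ therefore
recovers, up to this error, every improvement that keeps the order of $T$. The
proof also applies to the original algorithm.

\begin{corollary}[Convergence of the bound of \cite{PLM}]\label{cor:plm}
Let $\theta$ be the mean, and let $\milp$ be computed with parameters
$\epsilon,m,N,M$ and solver gap $\gamma$. Put
$\eta=\rho(n,N)+\sqrt{\log(2M/\beta)/N}+\alpha-\epsilon$. If $\eta\le c$, then
with probability at least $1-\beta$,
\[
\sup_{\x\in[0,1]^n}|\milp(\x)-b_T(\x,\alpha)|\le
\frac{C\eta}{\sqrt n}+\frac1m+\gamma .
\]
\end{corollary}

\section{A Matching Lower Bound on the Error}\label{sec:lower}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $\theta$ be the mean. For every $n\ge1$ and $N\ge C$ there are a monotonic
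$T$ and a sample $\x$ such that, with probability at least $1/3$,
\[
b_T(\x,\alpha)-\ell_N(\x)\ge\frac c{\sqrt n}\times
\begin{cases}
(\log N)^{-1/2}&\text{if }n\ge N^3,\\[2pt]
(\log N)^{-3}\min\{n^{1/4}N^{-1/2},1\}&\text{if }n<N^3.
\end{cases}
\]
\end{theorem}

The order function is fixed before the scenarios are drawn. Under the condition
of Lemma~\ref{lem:compare}, $\milp$ loses at least as much.

The proof places about $\exp(c\sqrt{n/\log(nN)})$ separate problems inside one
order function. A distribution with a competitive mean can benefit from only one
of them, so combining them barely changes $b_T$. The scenario program, however,
can choose the problem that fits its scenarios best.

\section{Unbounded Support}\label{sec:unbounded}

Now let $T$ be monotonic on $[0,\infty)^n$, and let $\theta$ be the mean. Define
$b_T^\infty$ and $\ell_N^\infty$ as before, using integrable nondecreasing maps
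$Q:(0,1)\to[0,\infty)$. To compute $\ell^\infty_N$, delete the constraint
$q_{nN}\le1$ from Lemma~\ref{lem:program}. A shift could now make the mean
infinite, so we replace Lemma~\ref{lem:level} by the following.

\begin{lemma}[Multiplicative level shift]\label{lem:power}
For $\lambda\ge1$ let $Q_\lambda(u)=Q(u^{1/\lambda})$. Then
$\mu(Q_\lambda)\le\lambda\mu(Q)$ and $1-P(Q_\lambda,t)\le(1-P(Q,t))^\lambda$.
\end{lemma}

\begin{theorem}[Relative error]\label{thm:unbounded}
The bound $\ell_N^\infty$ is valid for all distributions on $[0,\infty)$ with
finite mean. Put $\eta=(n^{1/4}(\log N)^{3/2}+\sqrt{\log(2/\beta)})/\sqrt N$. If
$\eta\le c$, then for each $\x$, with probability at least $1-\beta$,
\[
|\ell_N^\infty(\x)-b_T^\infty(\x,\alpha)|\le C\eta\,b_T^\infty(\x,\alpha).
\]
\end{theorem}

We do not claim that this last rate is sharp.

\begin{thebibliography}{99}
\bibitem{BL} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality
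for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.
\bibitem{Bissias} G.~Bissias. Algorithms for approximating conditionally optimal
bounds. arXiv:2507.15529, 2025.
\bibitem{BLM} G.~Bissias and E.~Learned-Miller. On the order-conditional
optimality of Gaffke's bound. arXiv:2607.22971, 2026.
\bibitem{BT} B.~Bollob\'as and A.~Thomason. Threshold functions.
\emph{Combinatorica} 7, 1987.
\bibitem{Buehler} R.~J. Buehler. Confidence intervals for the product of two
binomial parameters. \emph{J. Amer. Statist. Assoc.} 52, 1957.
\bibitem{DFMS} S.~Dereich, F.~Fehringer, A.~Matoussi and M.~Scheutzow. On the
link between small ball probabilities and the quantization problem for Gaussian
measures on Banach spaces. \emph{J. Theoret. Probab.} 16, 2003.
\bibitem{Dufour} J.-M. Dufour. Monte Carlo tests with nuisance parameters.
\emph{J. Econometrics} 133, 2006.
\bibitem{Dwass} M.~Dwass. Modified randomization tests for nonparametric
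hypotheses. \emph{Ann. Math. Statist.} 28, 1957.
\bibitem{GS} A.~K. Glazer and P.~B. Stark. Fast conservative Monte Carlo
confidence intervals. arXiv:2405.05238, 2024.
\bibitem{LM} E.~Learned-Miller and G.~Bissias. On the admissibility of bounds on
the mean of discrete, scalar probability distributions from an iid sample.
arXiv:2502.17223, 2025.
\bibitem{Li} Z.~Li. Certified computation of Buehler confidence limits for system
reliability. arXiv:2611.00711, 2026.
\bibitem{LA} J.~Luedtke and S.~Ahmed. A sample approximation approach for
optimization with probabilistic constraints. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{Massart} P.~Massart. The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{PLM} M.~Phan and E.~Learned-Miller. Towards automated confidence bound
provers and searchers. arXiv:2607.10379, 2026.
\bibitem{PTL} M.~Phan, P.~S. Thomas and E.~Learned-Miller. Towards practical mean
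bounds for small samples. \emph{ICML}, 2021.
\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian
Motion}. Springer, 3rd edition, 1999.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.
\bibitem{VT} N.~Vlassis and P.~S. Thomas. An exact distribution-free test for
means of nonnegative random variables. Preprint, 2026.
\bibitem{Zhao} R.~Zhao. Naive and honest critical values for simulation-based
tests with nuisance parameters. arXiv:2612.03703, 2026.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

A claim holds ``with probability at least $p$'' if it holds on a measurable event
of that probability. No measurability of $\theta$ is needed.

\subsection{Proofs of Section~\ref{sec:def}}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $Q$ be a quantile function of $F$. The variables $T_0=T(\X)$ and
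$T_i=T(Q(\bU^i))$ are i.i.d. If $\ell_N(\X)>\theta(F)$, then $Q$ is infeasible,
so $\#\{0\le i\le N:T_i\ge T_0\}\le k$. In any list of $N+1$ numbers, at most $k$
indices $j$ satisfy $\#\{i:T_i\ge T_j\}\le k$. By exchangeability the event has
probability at most $k/(N+1)\le\alpha$. Finally, the feasible set shrinks as
$T(\x)$ grows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Feasibility depends only on the values $q_r=Q(u_r)$. The smallest $Q$ with these
values is $0$ below $u_1$ and $q_r$ on $[u_r,u_{r+1})$, and its mean is the
objective. The $i$th constraint on $T$ is automatic when $z_i=0$, and says that
scenario $i$ counts towards $\hP$ when $z_i=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
In \cite{PLM}, a scenario $\mathbf1-\bU^i$ counts if some $\y$ with
$T(\y)\ge T(\x)$ satisfies $\mathbf1-\bU^i\le F^{\ge}(\y)$ after sorting. Here
$F^\ge(y)=\P_F(X\ge y)$. The largest $y$ with $F^\ge(y)\ge1-u$ is $Q(u)$, where
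$Q$ is the right-continuous quantile function of $F$. So the condition is
$T(Q(\bU^i))\ge T(\x)$.

Let $\ell^{\rm grid}$ be the optimal value of a run. It is the infimum in
Definition~\ref{def:ell} with $\lceil N\epsilon\rceil$ in place of $k$, restricted
to $Q$ with values in $\{1/m,\dots,1\}$. Any feasible $Q$ stays feasible when it
is rounded up to this grid and made right-continuous. The constant $\Delta_m$ of
\cite{PLM} is the largest decrease of $\theta$ when a grid distribution is moved
down by $1/m$. Hence
\begin{equation}\label{eq:sandwich}
\ell_{N,\lceil N\epsilon\rceil}\le\ell^{\rm grid}\le
\ell_{N,\lceil N\epsilon\rceil}+\Delta_m.
\end{equation}
The run outputs at most $\ell^{\rm grid}-\Delta_m\le\ell_N$, and $\milp$ is the
smallest of the outputs.
\end{proof}

\subsection{Proofs of Section~\ref{sec:upper}}

We use the standard Hellinger bound for densities $f,g$:
\begin{equation}\label{eq:hellinger}
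\mathrm{TV}(f^{\otimes n},g^{\otimes n})\le\sqrt n\,\|\sqrt f-\sqrt g\|_2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $Z$ be uniform on the unit sphere of $\mathbb C^{n+1}$, whose Ricci curvature
is $2n$. For a Borel subset $B$ with open geodesic $h$-neighborhood $B_h$, the
isoperimetric inequality of Bakry and Ledoux \cite{BL} gives
\[
\Phi^{-1}(\P(Z\in B_h))\ge\Phi^{-1}(\P(Z\in B))+\sqrt{2n}\,h.
\]
Put $V_j(z)=|z_1|^2+\dots+|z_j|^2$ for $1\le j\le n$. The vector
$(|Z_i|^2)_{i\le n+1}$ is uniform on the simplex, so $V(Z)$ has the law of the
order statistics of $\bU$. The spherical gradient of $V_j$ has norm
$2\sqrt{V_j(1-V_j)}\le1$.

Take $B=\{z:T(Q(V(z)))\ge t\}$. If $z'\in B_h$, there is $z\in B$ with
$V_j(z')+h\ge V_j(z)$ for all $j$. Then $T(Q^h(V(z')))\ge t$, which proves the
first claim. The second follows from $\mu(Q^h)\le\mu(Q)+h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
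We bound the bracketing numbers of the events $\{T(Q(\bU))\ge t\}$. Let $G$ be
the CDF of the density $g(v)=2\sin^2(\pi v)$ on $[0,1]$. Write $\bU=G(\bV)$, where
the coordinates of $\bV$ are independent with density $g$. The function $\sqrt g$
is absolutely continuous on $\R$, and its derivative has $L^2$ norm $\pi$. By
\eqref{eq:hellinger}, the laws of $\bV+\mathbf1/K$ and $\bV-\mathbf1/K$ are within
$2\pi\sqrt n/K$ in total variation.

Fix $\eta\in(0,1/2]$ and $K=\lceil2\pi\sqrt n/\eta\rceil$. For
$\widetilde Q=Q\circ G$, set
\[
Q^-(v)=\widetilde Q(\lfloor Kv\rfloor/K),\qquad
Q^+(v)=\widetilde Q(\lceil Kv\rceil/K),\qquad T^\pm=T(Q^\pm(\bV)).
\]
There are at most $\binom{m+K+1}m$ pairs $(Q^-,Q^+)$. Since
\[
\widetilde Q(v-1/K)\le Q^-(v)\le\widetilde Q(v)\le Q^+(v)\le\widetilde Q(v+1/K),
\]
we have $\P(T^+\ge t)-\P(T^-\ge t)\le\eta$ for all $t$. For each pair, group the
thresholds $t$ by the value of $\lfloor\P(T^+\ge t)/\eta\rfloor$. For a group $J$,
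the sets $\bigcap_{t\in J}\{T^-\ge t\}$ and $\bigcup_{t\in J}\{T^+\ge t\}$ bracket
the corresponding events. Their probabilities differ by at most $2\eta$.

Put $s=\sqrt{2\eta}$. Then $K+1\le ms_0^2/s^2$, where $s_0^2=C\sqrt n/m$. The
logarithm $H(s)$ of the $L^2$ bracketing number therefore satisfies
\[
H(s)\le\log(1+2/s^2)+
\begin{cases}
m\log(2es_0^2/s^2)&\text{if }s\le s_0,\\
C\sqrt n\,s^{-2}\log(2es^2/s_0^2)&\text{if }s>s_0.
\end{cases}
\]
As $s_0\sqrt m=Cn^{1/4}$, integration gives
\[
\int_0^1\sqrt{1+H(s)}\,ds\le Cn^{1/4}\log^{3/2}(e+m/\sqrt n).
\]
The bracketing maximal inequality \cite[Corollary 19.35]{vdV} bounds
$\sqrt N\,\E\sup|\hP-P|$ by a constant times this integral. Almost surely the
supremum can be restricted to $Q$ with rational jump points and to finitely many
$t$, so it is measurable. Changing one scenario changes it by at most $1/N$.
McDiarmid's inequality completes the proof.
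\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Generate each sorted scenario as $(S_j/S_{n+1})_{j\le n}$, where $S_j$ are the
partial sums of i.i.d.\ standard exponentials. Let $L=\lceil(n+1)/d\rceil$. Let
$\Gamma$ on $[0,d]$ be the linear interpolation of
$\Gamma(j/L)=(S_j-j)/\sqrt L$. Rosenthal's inequality gives
$\E|\Gamma(s)-\Gamma(s')|^8\le C|s-s'|^4$.

For $1\le i\le d$, let $r_i$ be the least positive integer such that
$|\Gamma(s)-\Gamma(s')|\le r_i|s-s'|^{1/4}$ on $[i-1,i]$. The $r_i$ are i.i.d. By
the moment form of Kolmogorov's continuity criterion \cite[Theorem I.2.1]{RY},
which here allows any exponent below $3/8$, we have $\E r_i^8\le C$. By
Chebyshev's inequality, for an absolute constant $C_0$ the event
\[
\mathcal G=\Big\{\sum_ir_i^4\le C_0d,\quad S_{n+1}\ge(n+1)/2\Big\}
\]
fails with probability at most $C/d$.

Divide $[i-1,i]$ into $r_i^4$ equal parts. On each part $\Gamma$ varies by at most
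$1$. Partition $\mathcal G$ into cells according to $(r_i)$ and the values of
$\lfloor\Gamma\rfloor$ at the division points. There are at most $2^{C_0d}$
sequences $(r_i)$. Since $\Gamma(0)=0$ and consecutive recorded values differ by
at most $1$, there are at most $6^{C_0d}$ cells.

Two paths in one cell differ by at most $3$ everywhere. Their partial sums differ
by at most $3\sqrt L$, so their sorted scenarios differ in each coordinate by at
most $12\sqrt L/(n+1)\le h$.

Count $\mathcal G^c$ as one more cell. By Hoeffding's inequality and a union
bound, with probability at least $1-\beta$ every union of cells has empirical
frequency within $D=\frac12\sqrt{(2C_1^d+2\log(2/\beta))/N}$ of its probability.
Given $Q$ and $t$, let $B$ be the union of the cells of $\mathcal G$ that meet
$\{T(Q(\bU))\ge t\}$. Then
\[
\{T(Q(\bU))\ge t\}\subseteq B\cup\mathcal G^c,\qquad
B\subseteq\{T(Q^h(\bU))\ge t\}.
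\]
Applying the frequency bound to $B\cup\mathcal G^c$ gives the first inequality
with error $C/d+D\le\eta$. Applying it to $B$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Validity is Lemma~\ref{lem:valid}. Suppose that, for some $h,\eta>0$ and all
$Q,t$,
\begin{equation}\label{eq:two}
\hP(Q,t)\le P(Q^{[h]},t)+\eta,\qquad P(Q,t)\le\hP(Q^{[h]},t)+\eta.
\end{equation}
Let $k$ be arbitrary and put $\eta'=\eta+|k/N-\alpha|$. We claim that if
$\eta'\le\min\{\alpha,1-\alpha\}/2$, then
\begin{equation}\label{eq:transfer}
\sup_\x|\ell_{N,k}(\x)-b_T(\x,\alpha)|\le\omega(h+h'),\qquad h'=C\eta'/\sqrt n.
\end{equation}
Let $t=T(\x)$. If $\hP(Q,t)\ge k/N$, then $P(Q^{[h]},t)\ge\alpha-\eta'$. Since
$(Q^{[h]})^{h'}\le Q^{[h+h']}$, Lemma~\ref{lem:level} gives
$P(Q^{[h+h']},t)>\alpha$. Hence $b_T\le\theta(Q)+\omega(h+h')$.

Conversely, if $P(Q,t)>\alpha$, then $P(Q^{h'},t)\ge\alpha+\eta'$, so
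$\hP(Q^{[h+h']},t)\ge k/N$. Hence $\ell_{N,k}\le\theta(Q)+\omega(h+h')$. Taking
infima proves \eqref{eq:transfer}.

It remains to establish \eqref{eq:two}. If the first term of $\rho$ is the
smaller one, take $m=\lceil\sqrt{nN}\rceil$. The rounding of $Q$ up to
$\{0,1/m,\dots,1\}$ lies between $Q$ and $Q^{[1/m]}$, so Lemma~\ref{lem:grid}
gives \eqref{eq:two} with $h=1/m$. Otherwise $n\ge N^2/(\log N)^8$, and for large
$N$ we may apply Lemma~\ref{lem:cells} with
$d=\lfloor\log N/(2\log C_1)\rfloor$. In both cases \eqref{eq:two} holds with
probability at least $1-\beta$, with
\[
h\le C\rho/\sqrt n,\qquad \eta\le C\big(\rho+\sqrt{\log(2/\beta)/N}\big).
\]
Our choice of $k$ has $|k/N-\alpha|\le1/N$. Since $\rho\le(\log N)^{-1/2}$, the
condition on $\eta'$ holds for $N\ge C\log(2/\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plm}]
Apply \eqref{eq:transfer} to each run, with $k=\lceil N\epsilon\rceil$ and failure
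probability $\beta/M$. For the mean $\Delta_m=1/m$, and the solver overestimates
$1-\ell^{\rm grid}\le1$ by a factor of at most $1+\gamma$. By
\eqref{eq:sandwich}, the output of the run lies in
$[\ell_{N,k}-1/m-\gamma,\ \ell_{N,k}]$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

Put $\Lambda=\log(nN)$. Asymptotic notation refers to $N\to\infty$, uniformly in
$n$. We prove Theorem~\ref{thm:lower} in three ranges of $n$.

\subsubsection{The range \texorpdfstring{$n<\Lambda^{12}$}{of small n}}

Here $n<N^3$, so $\Lambda\le4\log N$. Let $T$ count the coordinates equal to $1$,
and let $T(\x)=j=\lceil n/2\rceil$. In both optimization problems it suffices to
consider Bernoulli distributions. Let $I(p)=\P(\mathrm{Bin}(n,p)\ge j)$, which has
derivative at most $C\sqrt n$. Then $I(b_T)=\alpha$, and $\ell_N$ is the $k$th
smallest of $N$ independent variables with CDF $I$.

By the central limit theorem for uniform order statistics,
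$I(\ell_N)\le\alpha-c/\sqrt N$ with probability at least $1/3$. On this event
$b_T-\ell_N\ge c/\sqrt{nN}$. This suffices because $n^{1/4}<\Lambda^3$.

\subsubsection{A family of separated distributions}

From now on $n\ge\Lambda^{12}$. Let $d$ be an integer in $[\log N,7\Lambda]$, to
be chosen later, and put
\[
a=\sqrt{\Lambda/n},\qquad\xi=(nN)^{-2},\qquad K=\lfloor1/(250a)\rfloor.
\]
Then $d^2a\to0$ and $K/\Lambda\to\infty$. Let $S_F(v)=\P_F(X\ge v)$, and let
$S_\x$ be its empirical version. Call $\x$ \emph{$F$-typical} if
$\sup|S_\x-S_F|\le a$. By the DKW inequality \cite{Massart}, a sample from $F$ is
typical with probability at least $1-2e^{-2na^2}=1-2\xi$.

A greedy choice gives $e^{K/8}$ words in $\{0,1\}^K$ at pairwise Hamming distance
at least $K/4$. Keep those of the most common weight. At least $e^{K/8}/(K+1)$
remain. Put
\[
v_j=\frac12+\frac j{2d},\qquad p_j=\frac{d+1-j}{2(d+1)}.
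\]
For each remaining word $s$, let $F_s$ have the survival function
\[
S_s(v)=\begin{cases}
1-\frac{i-s_i}{2K}&\text{if }\frac{i-1}{2K}<v\le\frac i{2K},\quad1\le i\le K,\\[3pt]
p_j&\text{if }v_{j-1}<v\le v_j,\quad1\le j\le d.
\end{cases}
\]
These distributions have a common mean $\mu_0$. Their variances are
$\sigma^2+O(a)$ for a common $\sigma^2=1/12+o(1)$. For $s\ne s'$ we have
$\int|S_s-S_{s'}|\ge1/(16K)$. Define
\[
E_s=\{\x:S_\x\ge S_s-a\text{ on }(0,1]\},\qquad
\nu_j(\x)=\#\{i:x_i\ge v_j\}\quad(1\le j\le d).
\]
Say that $F$ is \emph{close to $s$} if $\mu(F)\le\mu_0+5a$ and $S_F\ge S_s-2a$.

\begin{lemma}[Separation]\label{lem:sep}
\leavevmode
\begin{enumerate}
\item[(i)] Each $F$ is close to at most one $s$. If $A_s\subseteq E_s$ for all $s$
and $\mu(F)\le\mu_0+5a$, then
\[
\P_F\Big(\bigcup_sA_s\Big)\le2\xi+\sum_{s:\,F\text{ close to }s}\P_F(A_s).
\]
\item[(ii)] If $F$ is close to $s$, its variance is $\sigma^2+O(a)$. There is an
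absolute constant $C_2$ such that, under any distribution that is at least $F/2$
as a measure, each value of $\nu(\X)$ has probability at most $(C_2d/n)^{d/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F$ were close to two words $s,s'$, then
\[
\mu(F)\ge\int\max\{S_s,S_{s'}\}-2a\ge\mu_0+\frac1{32K}-2a>\mu_0+5a.
\]
If an $F$-typical sample lies in $E_s$, then $S_F\ge S_s-2a$. This proves (i).

In (ii) we have $\int|S_F-S_s|\le9a$, which gives the variance. As $S_F$ is
nonincreasing, it also gives $-2a\le S_F(v_j)-p_j\le18da$. Hence each of the $d+1$
sets $[0,v_1),[v_1,v_2),\dots,[v_{d-1},v_d),\{1\}$ has $F$-mass at least
$1/(4(d+1))$.

The counts in these sets are independent Poisson variables conditioned to have sum
$n$. The conditioning event has probability at least $1/(e\sqrt n)$. A Poisson
variable of mean $\lambda$ has point probabilities at most $\lambda^{-1/2}$. So
each value of $\nu$ has probability at most
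\[
e\sqrt n\,\big(8(d+1)/n\big)^{(d+1)/2}\le(C_2d/n)^{d/2}.\qedhere
\]
\end{proof}

In each remaining range we construct independent random sets $A_s\subseteq E_s$
with monotonic indicators, independent of the scenarios. We take $T$ to be the
indicator of $A=\bigcup_sA_s$, and $\x=\mathbf1\in A$. We also fix a nonrandom
quantile function $Q_s$ for each $s$. Say that $s$ \emph{succeeds} if
$Q_s(\bU^i)\in A_s$ for at least $k$ indices $i$. In that case
$\ell_N(\x)\le\mu(Q_s)$.

\begin{lemma}[Selection]\label{lem:select}
Consider at least $e^{K/9}$ words. Suppose that each is \emph{good}, an event
determined by the scenarios, with probability at least $0.99$. Suppose that, given
the scenarios, each good word succeeds with probability at least $e^{-K/10}$. Then
some word succeeds with probability at least $0.9$.
\end{lemma}

\begin{proof}
By Markov's inequality, at least half the words are good with probability at least
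$0.98$. Given such scenarios, the successes are independent. All fail with
probability at most $\exp(-e^{K/90}/2)=o(1)$.
\end{proof}

\subsubsection{The range \texorpdfstring{$n\ge N^3$}{of large n}}

Take $d=\lceil2\log N\rceil$, $h=1/(3e^2\sqrt{C_2d})$ and
\[
t=\mu_0+\frac{\sigma\Phi^{-1}(1-\alpha)+h/2}{\sqrt n}.
\]
Note that $a=o(h)$. Let $Q_s$ be a quantile function of $F_s$, and put
$Z(\y)=\int_0^{1/2}S_\y$. The sample mean satisfies
\begin{equation}\label{eq:mean}
\bar y\ge Z(\y)+\frac1{2dn}\sum_j\nu_j(\y),
\end{equation}
with equality for samples from $F_s$.

Let $\Omega$ be the set of pairs $(m,\zeta)$ with $m\in\{0,\dots,n\}^d$,
$2Kn\zeta\in\{0,\dots,Kn\}$ and
\[
\zeta+\frac1{2dn}\sum_jm_j\ge t-\frac h{\sqrt n}.
\]
For such a pair let $D(m,\zeta)=\{\y:\nu(\y)\ge m,\ Z(\y)\ge\zeta\}$. For each $s$
draw $N$ pairs $(m^{s,i},\zeta^{s,i})$ independently and uniformly from $\Omega$,
and set
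\[
A_s=E_s\cap\Big(\{\bar y\ge t\}\cup\bigcup_{i=1}^ND(m^{s,i},\zeta^{s,i})\Big).
\]

\emph{The $T$-optimal bound.} Suppose that $\mu(F)\le\mu_0+h/(4\sqrt n)$ and that
$F$ is close to $s$. Lemma~\ref{lem:sep}(ii) and the Berry--Esseen theorem give
$\P_F(\bar X\ge t)\le\alpha-ch+O(a)$.

If $\y\in D(m,\zeta)$ and $\bar y<t$, then by \eqref{eq:mean} the nonnegative
integer vector $\nu(\y)-m$ has sum at most $2dh\sqrt n$. There are at most
$(e(1+2h\sqrt n))^d\le(3eh\sqrt n)^d$ such vectors. By Lemma~\ref{lem:sep}(ii),
\[
\P_F(\X\in D(m,\zeta),\ \bar X<t)\le\big(3eh\sqrt{C_2d}\big)^d=e^{-d}\le N^{-2}.
\]
By Lemma~\ref{lem:sep}(i), every $F$ with mean at most $\mu_0+h/(4\sqrt n)$ now
satisfies
\[
\P_F(A)\le\alpha-ch+O(a)+1/N+2\xi<\alpha.
\]
So $b_T(\x,\alpha)\ge\mu_0+h/(4\sqrt n)$, whichever pairs were drawn.

\emph{The scenario bound.} By Berry--Esseen again, the set
$E_s\cap\{\bar y\ge t-h/\sqrt n\}$ has probability at least $\alpha+ch$ under
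$F_s$. Call $s$ good if at least $k$ of the samples $Q_s(\bU^i)$ lie in this set.
By Chebyshev's inequality this has probability $1-o(1)$.

Each such sample $\y$ has $(\nu(\y),Z(\y))\in\Omega$. A good word succeeds if all
these pairs are among the $N$ drawn for it. This has probability at least
\[
|\Omega|^{-N}\ge(n+1)^{-(d+2)N}\ge\exp(-Cn^{1/3}\log^2n)\ge e^{-K/10}.
\]
By Lemma~\ref{lem:select} and averaging, some fixed choice of the pairs has
$\P(\ell_N(\x)\le\mu_0)\ge0.9$. The error is then at least
$h/(4\sqrt n)\ge c/\sqrt{n\log N}$.

\subsubsection{The range \texorpdfstring{$\Lambda^{12}\le n<N^3$}{of intermediate n}}

There may now be too few words to guess the scenarios one by one. Instead we break
the ties of a coarse statistic at random. Take $d=\lceil6\Lambda\rceil$ and
\[
w=\Big\lfloor e^{-1}\sqrt{n/(C_2d)}\Big\rfloor,\qquad
Y_j=\lfloor\nu_j/w\rfloor,\qquad R=\sum_{j=1}^dY_j.
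\]
Under any distribution covered by Lemma~\ref{lem:sep}(ii),
\begin{equation}\label{eq:smallcell}
\max_y\P(Y=y)\le w^d(C_2d/n)^{d/2}\le e^{-d}\le(nN)^{-6}.
\end{equation}
For an integer $\tau$ and $q\in[0,1]$ define
\[
\phi_{s,\tau,q}=\I[E_s]\big(\I[R>\tau]+q\,\I[R=\tau]\big),\qquad
B_s(\tau,q)=\inf\{\mu(F):\E_F\phi_{s,\tau,q}>\alpha\}.
\]
Note that $B_s(\tau,0)=B_s(\tau+1,1)$. For $q\in\{0,1\}$ the function
$\phi_{s,\tau,q}$ is a monotonic indicator, so Lemma~\ref{lem:level} applies to
it.

\emph{Step 1: a threshold at which ties matter.} Put
\[
g=\frac nw\sum_jp_j,\qquad
\tau_0=\Big\lfloor g-\frac{dna}w\Big\rfloor-d,\qquad
\tau_1=\Big\lceil g+\frac{5dna}w\Big\rceil.
\]
Every $F_s$-typical sample lies in $E_s$ and has $R\ge\tau_0$. So
$B_s(\tau_0,1)\le\mu_0$.

A sample in $E_s$ with $R\ge\tau_1$ has mean at least $\mu_0-a/2+5a/2$, by
\eqref{eq:mean}. If such samples have $F$-probability above $\alpha$, one of them
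is $F$-typical. So $B_s(\tau_1,1)\ge\mu_0+a$.

Raising $S_s$ by $8a$ on $(1/2,1]$ gives a distribution, because $da\to0$. Its
typical samples lie in $E_s$ and have $R\ge g+7dna/w-d\ge\tau_1$. So
$B_s(\tau_1,1)\le\mu_0+4a$.

Since $\tau_1-\tau_0\le C\Lambda^2$, some $\tau_s\in[\tau_0,\tau_1)$ satisfies
\[
B_s(\tau_s,0)-B_s(\tau_s,1)\ge\kappa/\sqrt n,\qquad\kappa:=c\Lambda^{-3/2}.
\]
Fix $q=1-c_1\kappa$ with $c_1$ small. Write $\phi_s=\phi_{s,\tau_s,q}$ and
$B_s=B_s(\tau_s,q)\le\mu_0+4a$. As $\phi_s\ge q\phi_{s,\tau_s,1}$,
Lemma~\ref{lem:level} at the levels $\alpha$ and $\alpha/q$ gives
$B_s\le B_s(\tau_s,1)+\kappa/(2\sqrt n)$. Therefore
\begin{equation}\label{eq:gap}
B_s(\tau_s,0)\ge B_s+\kappa/(2\sqrt n).
\end{equation}

Choose $G_s$ with $\E_{G_s}\phi_s>\alpha$ and $\mu(G_s)\le B_s+\xi$. Some
$G_s$-typical sample lies in $E_s$, so $G_s$ is close to $s$. Let
$L_s=E_s\cap\{R=\tau_s\}$ be the set of ties, and let $\lambda=\P_{G_s}(L_s)$. If
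$\lambda\le\alpha/2$, Lemma~\ref{lem:level} gives
$B_s(\tau_s,0)\le\mu(G_s)+C\lambda/\sqrt n$. With \eqref{eq:gap}, this shows that
$\lambda\ge c\kappa$ in every case.

By the pigeonhole principle, at least $e^{K/9}$ words have $B_s$ in a common
interval $[B_*,B_*+\xi]$, where $B_*\le\mu_0+4a$. Discard the other words.

\emph{Step 2: a distribution with a smaller mean.} For a sufficiently small
constant $c_2$, let
\begin{equation}\label{eq:eta}
\eta=c_2\min\{\kappa\sqrt{K/N},\ \kappa^2\}
\ \ge\ c\Lambda^{-3}\min\{n^{1/4}N^{-1/2},1\}.
\end{equation}
In the present range $\eta\sqrt N\to\infty$. Let $G_s'$ have density
$1-\eta(y-\mu(G_s))/\sqrt n$ with respect to $G_s$, and let $Q_s$ be a quantile
function of $G_s'$. Lemma~\ref{lem:sep}(ii) bounds the variance of $G_s$ from
below. By \eqref{eq:hellinger}, the laws of samples from $G_s$ and $G_s'$ are
within $\eta$ in total variation. Hence
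\begin{equation}\label{eq:tilt}
\mu(Q_s)\le B_*+2\xi-\frac{c\eta}{\sqrt n},\qquad
\E_{G_s'}\phi_s\ge\alpha-\eta,\qquad\P_{G_s'}(L_s)\ge c\kappa.
\end{equation}

\emph{Step 3: breaking the ties.} Let $W_s(y)$ be independent Bernoulli$(q)$
variables, one for each word $s$ and each value $y$ of $Y$. Set
\[
A_s=E_s\cap\big(\{R>\tau_s\}\cup\{R=\tau_s,\ W_s(Y)=1\}\big).
\]
Its indicator is monotonic, because two comparable samples with the same $R$ have
the same $Y$. For a fixed $F$ close to $s$,
\[
\P_F(A_s)-\E_F\phi_s=\sum_y(W_s(y)-q)\,\P_F(L_s\cap\{Y=y\}).
\]
By Hoeffding's inequality and \eqref{eq:smallcell}, this exceeds $\xi$ with
probability at most $\exp(-2(nN)^2)$.

Both terms on the left depend on $F$ only through the masses of the $K+d+1$
intervals cut out by the points $i/(2K)$ and $v_j$. Each term is $n$-Lipschitz in
these masses for the $\ell^1$ norm. The mass vectors of distributions close to $s$
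contain a $(\xi/n)$-net of size at most $(3n/\xi)^{K+d+1}\le e^{Cn\Lambda}$. Take a
union bound over these nets and over the at most $2^K$ words. With probability
$1-o(1)$,
\begin{equation}\label{eq:balanced}
\P_F(A_s)\le\E_F\phi_s+3\xi\quad\text{for every $s$ and every $F$ close to $s$.}
\end{equation}

If $\mu(F)<B_*$, then $\E_F\phi_s\le\alpha$ for every $s$. Under
\eqref{eq:balanced}, Lemma~\ref{lem:sep}(i) then gives $\P_F(A)\le\alpha+5\xi$.
Thus $b_T(\x,\alpha+5\xi)\ge B_*$, and by Lemma~\ref{lem:level},
\begin{equation}\label{eq:true}
b_T(\x,\alpha)\ge B_*-C\xi.
\end{equation}

\emph{Step 4: some word succeeds.} Among the samples $Q_s(\bU^i)$, let $I_s$ lie
in $E_s\cap\{R>\tau_s\}$, and let $J_s$ lie in $L_s$. Call $s$ good if the $N$
samples have distinct values of $Y$ and
\[
I_s+qJ_s\ge(\alpha-2\eta)N,\qquad J_s\ge\tfrac12N\,\P_{G_s'}(L_s).
\]
By \eqref{eq:smallcell}, \eqref{eq:tilt} and Chebyshev's inequality, $s$ is good
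with probability $1-o(1)$.

Given the scenarios, a good word has $I_s+\mathrm{Bin}(J_s,q)$ samples in $A_s$.
As $k\le\alpha N+1$, it succeeds if the binomial variable equals
$j=\lceil qJ_s+2\eta N+1\rceil$. We have
\[
j-qJ_s\le3\eta N,\qquad q(1-q)J_s\ge c\kappa^2N,
\]
where $c$ does not depend on $c_2$. So $j\le J_s$ if $c_2$ is small. We use the
standard bounds
\[
\P(\mathrm{Bin}(J,q)=j)\ge\frac{e^{-J\,\mathrm{KL}(j/J\|q)}}{J+1},\qquad
\mathrm{KL}(p\|q)\le\frac{(p-q)^2}{q(1-q)}.
\]
They show that the probability of success is at least
\[
\frac{\exp(-C\eta^2N/\kappa^2)}{N+1}\ge\frac{\exp(-Cc_2^2K)}{N+1}\ge e^{-K/10}.
\]

By Lemma~\ref{lem:select} and averaging, we can fix the $W_s$ so that
\eqref{eq:balanced} holds and some word succeeds with probability at least $0.8$
over the scenarios. On that event, \eqref{eq:tilt} and \eqref{eq:true} give
\[
b_T(\x,\alpha)-\ell_N(\x)\ge c\eta/\sqrt n-C\xi.
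\]
Since $\xi=o(\eta/\sqrt n)$ and $\Lambda\le4\log N$, inequality \eqref{eq:eta}
completes the proof of Theorem~\ref{thm:lower}.\qed

\subsection{Proofs of Section~\ref{sec:unbounded}}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
First, $\mu(Q_\lambda)=\int_0^1Q(v)\lambda v^{\lambda-1}dv\le\lambda\mu(Q)$. The
set $\{\mathbf u:T(Q(\mathbf u))<t\}$ is closed downwards. So it suffices to show
that $\P(\bU^{1/\lambda}\in D)\le\P(\bU\in D)^\lambda$ for every such Borel set
$D$.

We use induction on the dimension, starting from the trivial dimension $0$. Let
$f(v)$ be the volume of the section of $D$ with last coordinate $v$, and let
$I(v)=\int_0^vf$. As $f$ is nonincreasing, $vf(v)\le I(v)$. Therefore
\[
\P(\bU^{1/\lambda}\in D)\le\int_0^1f(v)^\lambda\lambda v^{\lambda-1}dv
\le\int_0^1\lambda I(v)^{\lambda-1}f(v)\,dv=I(1)^\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
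The proof of Lemma~\ref{lem:valid} gives validity. Write $t=T(\x)$ and
$b=b_T^\infty(\x,\alpha)\le x_{(n)}$. By Lemma~\ref{lem:power}, raising the level
by $O(\eta)$ near $\alpha$ multiplies the mean by at most $1+C\eta$.

If $b=0$, the same lemma gives, for every $\varepsilon>0$, a $Q$ with
$\mu(Q)\le\varepsilon$ and $P(Q,t)\ge1-\varepsilon$. It is feasible with
probability at least $1-N\varepsilon$. Hence $\ell_N^\infty(\x)=0$ almost surely.

Let $b>0$. Fix $Q$ with $P(Q,t)\ge\alpha+2\eta$ and $\mu(Q)\le(1+C\eta)b$. By
Hoeffding's inequality it is feasible with probability at least $1-\beta/2$. This
gives the upper bound on $\ell_N^\infty$.

For the lower bound, let $g_j=(b/N)(1+1/N)^j$ for $0\le j<m$, where $m$ is the
least integer with $g_{m-1}\ge nNb$. Then $m\le CN\log(nN)$, so
$\log(e+m/\sqrt n)\le C\log N$. Apply Lemma~\ref{lem:grid}, with failure
probability $\beta/2$, to $\mathcal V=\{g_0,\dots,g_{m-1},\infty\}$. Here we set
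$T=\infty$ on vectors with an infinite coordinate.

Let $Q$ be feasible for the scenario problem with $\mu(Q)\le b$. Its rounding $Q'$
up to $\mathcal V$ is also feasible, so $P(Q',t)\ge\alpha-C\eta$. By Markov's
inequality, $Q''=\min\{Q',g_{m-1}\}$ differs from $Q'$ on a set of measure at most
$1/(nN)$. Thus
\[
P(Q'',t)\ge\alpha-C\eta-1/N,\qquad\mu(Q'')\le(1+1/N)\mu(Q)+b/N.
\]
Lemma~\ref{lem:power} gives $b\le(1+C\eta)\mu(Q'')$, and hence
$\mu(Q)\ge(1-C\eta)b$.
\end{proof}

\section{Related Works}\label{app:related}

The closest work is \cite{PLM}. The simulation of the constraint in $b_T$ and its
mixed-integer encoding come from that paper. It also suggests, in a footnote,
optimizing over support points to remove the bounded-support assumption.
Lemma~\ref{lem:program} and Section~\ref{sec:unbounded} follow that suggestion.
The earlier bound of \cite{PTL} accepts general order functions too, but comes
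with no guarantee of approaching $b_T$.

\subsection{Computing \texorpdfstring{$T$}{T}-Optimal Bounds}

Optimality for a given order is due to Buehler \cite{Buehler}. Finite supports are
studied in \cite{LM,Bissias}. Vlassis and Thomas \cite{VT} proved that Gaffke's
bound is valid, and Bissias and Learned-Miller \cite{BLM} showed that it is
optimal for its own order. This identifies $b_T$ for that order function.

Li \cite{Li} certifies Buehler limits by branch and bound. The general convergence
theorem there assumes compactness, continuity, and that the constraints
``$>\alpha$'' and ``$\ge\alpha$'' give the same value. It gives no rate. For the
mean and a monotonic $T$, Lemma~\ref{lem:level} proves a quantitative form of the
last condition.

\subsection{Simulation Error}

The validity of $\ell_N$ is an instance of a known principle: it inverts a Monte
Carlo test \cite{Dwass} maximized over nuisance parameters \cite{Dufour}, with one
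set of simulations shared by all hypotheses as in \cite{GS}. Our contribution is
the rate and its sharpness. Zhao \cite{Zhao} studies simulation budgets for tests
with finite-dimensional nuisance parameters under smoothness assumptions.

Luedtke and Ahmed \cite{LA} analyze sample approximation of finite-dimensional
chance-constrained programs. On a grid of $m$ points, arguments of that kind give
an error in the level of order $\sqrt{m/N}$, up to logarithms. Balanced against
the grid error $1/m$, this would give only $N^{-1/3}$ for fixed $n$, even with
Lemma~\ref{lem:level}.

\subsection{Tools}

Lemma~\ref{lem:level} combines \cite{BL} with the classical representation of
uniform spacings on a complex sphere. The density $2\sin^2(\pi v)$ is the usual
prior of least Fisher information in van Trees arguments. The rate
$(\log N)^{-1/2}$ is the quantization rate of Brownian motion \cite{DFMS}, which
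suggested Lemma~\ref{lem:cells}. Lemma~\ref{lem:power} is a continuous version of
the sprinkling inequality behind \cite{BT}. The separated words in the lower bound
are a Gilbert--Varshamov code.

\end{document}
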